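# Repeated Topological Conditioning Collapses Node Distributions onto Maximal Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

The point-of-view (POV) construction conditions a distribution over the nodes of a graph on the graph's topology. Its limiting form is a Perron eigenvector, and it is known to return the supplied distribution on complete graphs. We determine what it does on an arbitrary connected graph. One round is an exact $\chi^2$-regularized maximization of the probability that two distinct samples are adjacent. When the output is fed back as the input, every orbit converges, and almost every orbit converges geometrically to a distribution whose support is a maximal clique. The iteration uses no noise and can have exponentially many other equilibria, yet it is fast. From a random start on any connected graph with $n$ nodes, the expected probability of non-adjacency after $t$ rounds is $O(n\log(nt)/t)$. Complete bipartite graphs need $\Omega(n/\log n)$ rounds, so the dependence on $n$ is optimal up to logarithms. The main tool is a global inequality showing that each round expands an explicit measure on the simplex.

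## 1 Introduction

A graph and a distribution over its nodes carry different information, and one would like to know how the first should revise the second. Anonymous (2026) proposes *point-of-view distributions* for this purpose. As the aggregation level grows, they converge to a Perron eigenvector, and on a complete graph this limit is the supplied distribution.

These results identify a case in which topology has no effect. They leave open what the effect is on other graphs, and in what sense the operation conditions on anything. A preprint with the same title (Langari et al., 2026) reads the output as an approximate posterior given the graph. Its Example 4.4 feeds POV distributions back as priors until the mode stops moving. Neither work shows whether such feedback settles in general, where it leads, or how long it takes. We answer these questions for the limiting POV map.

Formally, let $\mathcal G$ be a connected graph on $n$ nodes and let $T(p)=\mathsf{pov}(\mathcal G,p,\infty)$. Let $\Phi(p)$ be the probability that two independent samples from $p$ are adjacent, given that they are distinct. We find that $T$ moves $p$ toward the constraint $\Phi=1$, and that repetition almost always enforces it. Complete graphs therefore describe the generic outcome on every graph: conditioning continues until the remaining topology is complete. Our contributions are as follows.

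**Variational meaning of POV.** The distribution $T(p)$ maximizes $\Phi$ with a $\chi^2$ penalty for leaving $p$ (Theorem 4.1).

**Expansion of volume.** We compute the Jacobian of $T$ in logarithmic coordinates and bound it from below on the whole simplex (Theorem 4.2).

**Convergence in nearly linear time.** Every orbit converges (Theorem 5.1). From a random start, $O(n\log n)$ rounds bring $\Phi$ within any fixed distance of $1$ in expectation, regardless of degrees, diameter or spectral gaps (Theorem 5.2). This is optimal up to logarithms (Theorem 6.1).

**Collapse onto maximal cliques.** For almost every input, the support of the limit is a maximal clique, and every maximal clique occurs with positive probability (Theorem 5.3).

## 2 Related Work

**Dynamics for cliques and independent sets.** Motzkin & Straus (1965) related cliques to the maximum of $p^\top Ap$ on the simplex, and Pelillo (1995) applied replicator dynamics to that program. The orbits converge (Losert & Akin, 1983), but stable limits need not be cliques. Bomze (1997) removed such limits by a diagonal regularization.

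Closest to our map is the graph normalization $x_j\mapsto x_j/(x_j+\gamma(Ax)_j)$ of Guigues (2026), whose attractors for fixed $\gamma>1$ are maximal independent sets. The *inverse* of $T$ has this form, with $\gamma$ retuned at every step. Like Guigues, we use the quadratic majorant of Lee & Seung (2000) and a Łojasiewicz argument in the style of Attouch & Bolte (2009). We are not aware of an earlier convergence time, polynomial in $n$ on all graphs, for a noiseless multiplicative dynamics of this kind.

**Saddle avoidance.** Stable-manifold arguments show that many algorithms almost never converge to strict saddles (Lee et al., 2019). Kleinberg et al. (2009) obtain instability of mixed equilibria from a vanishing trace, an idea that reappears in Theorem 4.2. Such arguments give no time bound. Randomly initialized gradient descent can need exponential time (Du et al., 2017), and the standard polynomial guarantees inject noise (Jin et al., 2017). Strict-saddle arguments also cannot exclude non-maximal cliques here, because these are *global maximizers* of $\Phi$.

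**Volume methods.** Eshel & Akin (1983) showed that replicator dynamics in games preserves volume in logarithmic coordinates. Cheung & Piliouras (2020) compared exponential volume growth with the polynomial size of the reachable region. They deduced that, for small step sizes, multiplicative weights in zero-sum games leaves certain regions from a dense set of starting points. We borrow this comparison. The map $T$ has no step size and its logarithmic steps are unbounded, so we need a global Jacobian inequality and an auxiliary graph. Our determinant estimate is akin to degree bounds for spanning-tree counts (Klee et al., 2021; Chelpanov, 2021).

## 3 Notation and preliminaries

Throughout, $\mathcal G=(V,E)$ is a connected simple graph with $V=\{1,\dots,n\}$ and $n\ge2$. Attributes are indexed by nodes, so we suppress them. The adjacency matrices of $\mathcal G$ and its complement are $A$ and $\bar A$.

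Distributions are column vectors in the simplex $\Delta$, and $\Delta^\circ$ is the set of strictly positive ones. We write $\|\cdot\|$ for the $\ell_1$ norm, $\odot$ for the entrywise product, and $p(K)=\sum_{j\in K}p_j$. The letter $C$ denotes absolute constants that may change from line to line.

Two independent samples from $p$ are distinct, adjacent, or distinct and non-adjacent with respective probabilities
$$D(p)=1-\sum_jp_j^2,\qquad N(p)=p^\top Ap,\qquad B(p)=p^\top\bar Ap .$$
Set $\Phi=N/D$ and $\varepsilon=1-\Phi=B/D$. The support of $p$ is a clique exactly when $B(p)=0$. These distributions form the *clique complex* of $\mathcal G$. Note that $1-\max_jp_j\le D(p)\le2(1-\max_jp_j)$. Finally, $\chi^2(x\,|\,p)=\sum_j(x_j-p_j)^2/p_j$.

**Definition 3.1.** For $p\in\Delta^\circ$, let $W(p)_{ij}=A_{ij}\,p_j/(1-p_j)$. Let $\rho(p)$ be its Perron root and $T(p)\in\Delta^\circ$ its normalized left Perron eigenvector. The *orbit* of $p$ is $p^{(t)}=T^t(p)$.

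Theorem 5.3 of Anonymous (2026) states that every normalized row of $(I+W(p))^m-I$ tends to $T(p)$ as $m\to\infty$. Thus $T(p)=\mathsf{pov}(\mathcal G,p,\infty)$.

When discussing one round, we write $q=T(p)$, $\rho=\rho(p)$ and $\chi^2=\chi^2(q\,|\,p)$. The eigenvector equation is equivalent to
$$q_j=p_jr_j,\qquad r_j:=q_j+\frac{(Aq)_j}{\rho}. \tag{1}$$

## 4 One round of topological conditioning

This section gives the two properties of $T$ on which the later results rest. Proofs of all theorems are in Appendix A.

### 4.1 Variational interpretation

**Theorem 4.1 (Variational principle).** *The map $T$ is an analytic diffeomorphism of $\Delta^\circ$. The distribution $q=T(p)$ is the unique maximizer over $x\in\Delta$ of*
$$\frac{N(x)}{D(x)+\chi^2(x\,|\,p)},$$
*and the maximum is $\rho$. Consequently,*
$$\Phi(p)\le\rho\le\rho\Big(1+\frac{\chi^2}{D(q)}\Big)=\Phi(q)\le1. \tag{2}$$

In particular, $\Phi$ strictly increases unless $T(p)=p$.

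This behavior is forced by complete-graph recovery. Suppose a positive destination weighting $f(p_j)$ returns every positive input on the triangle. The eigenvector equation shows that $f(x)(1-x)/x$ takes the same value at $x$ and $y$ whenever $x+y<1$, so it is constant. Hence $f$ is a multiple of the odds and defines the same map $T$ on every graph.

### 4.2 Expansion of volume

Let $\mathrm{vol}$ be Lebesgue measure in the coordinates $\log(p_j/p_n)$, $j<n$, and let $J(p)$ be the Jacobian determinant of $T$ in these coordinates. Define
$$M(p)=\mathrm{diag}(p)\,(I+A/\rho).$$
This matrix is primitive and similar to a symmetric matrix, and $Mq=q$ by (1). Its eigenvalues are therefore $1$ and some $\nu_2,\dots,\nu_n\in(-1,1)$. Put
$$S(p)=-\sum_{k\ge2}\log(1-\nu_k),\qquad Q(p)=\frac{N(p)}{\rho^2}-D(p).$$

**Theorem 4.2 (Volume expansion).** *For every $p\in\Delta^\circ$,*
$$J(p)=\frac{D(p)(1+\chi^2)}{D(q)+\chi^2}\,e^{S(p)}\ \ge\ \frac{N(p)}{N(q)}\,e^{S(p)},\qquad S(p)\ge\frac{Q(p)}4\ge0 .$$
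*In particular, the measure $d\mu=N\,d\mathrm{vol}$ satisfies $\mu(T\,\mathcal U)\ge\mu(\mathcal U)$ for every Borel set $\mathcal U$.*

At a fixed point, $Q=B/\rho$. This suggests the mechanism used below: orbits that linger away from cliques must gain volume, and only a limited amount of volume is within their reach.

## 5 Repeated topological conditioning

### 5.1 Convergence and its speed

**Theorem 5.1 (Convergence of every orbit).** *For every $p\in\Delta^\circ$, the limit $p^{(\infty)}=\lim_tp^{(t)}$ exists, and $\|p^{(\infty)}-p\|\le C\sqrt{n\,\varepsilon(p)}$.*

For $\beta\ge2$, call a random $p\in\Delta^\circ$ *$\beta$-spread* if its density with respect to $\mathrm{vol}$ is at most $n^{\beta n}$ and $\Pr(\min_jp_j<x)\le n^\beta x$ for all $x>0$.

A uniformly random point of $\Delta$ is $2$-spread, since its density is $(n-1)!\prod_jp_j\le1$ and each coordinate has Lebesgue density at most $n-1$. Much less randomness suffices. Take any input with entries at least $n^{-c}$, where $c\ge1$. Multiply the entries by $e^{\tau_j}$, with $\tau_j$ independent and uniform on $[0,n^{-c}]$, and renormalize. The result is $(c+2)$-spread.

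**Theorem 5.2 (Speed of collapse).** *There is a constant $C_\beta$, depending only on $\beta$, such that for every connected graph, every $\beta$-spread input and every $t\ge1$,*
$$\mathbb E\,\varepsilon(p^{(t)})\le C_\beta\,\frac{n\log(nt)}t,\qquad \mathbb E\,\|p^{(t)}-p^{(\infty)}\|\le C_\beta\, n\sqrt{\frac{\log(nt)}t}.$$

### 5.2 The limit

**Theorem 5.3 (Collapse onto maximal cliques).** *For Lebesgue-almost every $p\in\Delta^\circ$, the support of $p^{(\infty)}$ is a maximal clique and $\|p^{(t)}-p^{(\infty)}\|$ decays geometrically.*

*If $p$ is uniformly random, every maximal clique is the support of $p^{(\infty)}$ with positive probability. The closed support of the law of $p^{(\infty)}$ is exactly the clique complex of $\mathcal G$.*

Thus repeated conditioning removes at least one node from every non-adjacent pair, and it never removes a node that is adjacent to all the survivors. The geometric rate depends on the orbit, whereas Theorem 5.2 is uniform over graphs.

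## 6 Examples

The following exact examples show the limits of these results.

### 6.1 A nearly matching lower bound

**Theorem 6.1.** *Let $\mathcal G=K_{n/2,n/2}$ and let $p$ be uniformly random. With probability tending to one as $n\to\infty$, the following holds for all $t\le n/(10\log n)$. Every clique has $p^{(t)}$-mass at most $10\log n/n$, and $\varepsilon(p^{(t)})\ge\frac12-5\log n/n$.*

The worst-case number of rounds needed to reach $\mathbb E\,\varepsilon\le1/4$ therefore lies between constant multiples of $n/\log n$ and $n\log n$. This graph also has exponentially many equilibria that are not cliques. The uniform distribution on any $k\ge2$ nodes from each side solves (1) with $q=p$.

### 6.2 Exceptional orbits

Both ways of failing Theorem 5.3 occur. On a non-complete regular graph, the uniform distribution is fixed and its support is not a clique.

On the three-node path, an input with equal leaf masses keeps that symmetry, and each round multiplies the odds of the center by $1/\rho$. If the leaves retained positive mass, $\rho$ would stay bounded away from $1$ and these odds would diverge. So the orbit tends to the point mass at the center, which is a non-maximal clique.

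### 6.3 Finite aggregation levels

The graph-level POV at level $m$ averages the normalized rows of $(I+W)^m-I$. It gives mass at least $1/n$ to every ball of radius $m$. Its iterates therefore cannot converge to a clique when the diameter exceeds $2m+1$.

## 7 Conclusion

The limiting POV map is a regularized ascent on the probability of adjacency. Repeating it almost always selects a maximal clique, and a nearly linear number of rounds makes non-adjacent pairs rare on every graph. The clique need not be maximum, and we make no claim about its size. We do not know whether the $\tilde O(n^2)$ rounds given by Theorem 5.2 for constant $\ell_1$ accuracy can be reduced to $\tilde O(n)$. Convergence of the finite-level iteration also remains open.

## A Proofs of the Theorems

### Proof of Theorem 4.1

Put $o_j=p_j/(1-p_j)$. For $x\in\Delta$,
$$D(x)+\chi^2(x\,|\,p)=\sum_jx_j^2/o_j .$$
The substitution $x_j=\sqrt{o_j}\,z_j$ turns the objective into the Rayleigh quotient of $(\sqrt{o_i}A_{ij}\sqrt{o_j})_{ij}$. This matrix is symmetric, irreducible and similar to $W(p)$. So the maximum is $\rho$, and it is attained only when $o_j(Ax)_j=\rho x_j$ for all $j$, that is, at $x=q$. Evaluating the objective at $p$ and at $q$ gives (2).

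The Perron root is simple, so $T$ is analytic. Given $q\in\Delta^\circ$, equation (1) forces
$$p_j=\frac{\rho q_j}{\rho q_j+(Aq)_j}.$$
The sum of these expressions has positive derivative in $\rho$ and runs from $0$ to $n$. Exactly one $\rho$ makes it equal to $1$, and this value is analytic in $q$. The resulting $p$ satisfies $T(p)=q$, because a positive eigenvector is a Perron eigenvector. ∎

From now on, write $h=\bar Aq$, so that $(Aq)_j=1-q_j-h_j$. Equations (1) and (2) give
$$(Aq)_j\le r_j\le\frac1\rho,\qquad \rho(r_j-1)=(1-\rho)(1-q_j)-h_j,\qquad 1-\rho=\varepsilon(q)+\frac{\rho\chi^2}{D(q)}. \tag{3}$$
In particular, $r_j\ge1$ if $j$ is adjacent to all other nodes.

### Proof of Theorem 4.2

Tangent vectors in logarithmic coordinates are elements of $\mathbb R^n/\mathbb R\mathbf 1$, with volume form $\det(\mathbf 1,\cdot)$ up to sign. Let
$$R=\mathrm{diag}(q)^{-1}M\,\mathrm{diag}(q),\qquad u=\mathbf 1-p,\qquad w=q\odot r .$$
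Then $R\mathbf 1=\mathbf 1$ and $w^\top R=w^\top$. Differentiating $\log p_j=\log q_j-\log r_j$ gives
$$d\log p=(I-R)\,d\log q+u\;d\log\rho,\qquad p^\top d\log p=0 .$$
So the differential of $T^{-1}$ is a composition of two maps. The first is $I-R:\mathbb R^n/\mathbb R\mathbf 1\to w^\perp$, whose determinant is $\prod_{k\ge2}(1-\nu_k)=e^{-S}$. The second is the projection $w^\perp\to p^\perp$ along $u$.

The projection preserves $\det(u,\cdot)$. On a hyperplane $x^\perp$ we have $\det(\mathbf 1,\cdot)=\frac{x^\top\mathbf 1}{x^\top u}\det(u,\cdot)$. Hence the projection has determinant
$$\frac{p^\top\mathbf 1}{p^\top u}\cdot\frac{w^\top u}{w^\top\mathbf 1}=\frac{D(q)+\chi^2}{D(p)(1+\chi^2)} .$$
This proves the formula for $J$. The lower bound follows from $D(q)+\chi^2=N(q)/\rho$ and $\rho D(p)\ge N(p)$.

Next, $\operatorname{tr}M=1$ and $\operatorname{tr}M^2=\sum_jp_j^2+N(p)/\rho^2=1+Q$. Thus $\sum_{k\ge2}\nu_k=0$ and $\sum_{k\ge2}\nu_k^2=Q$. Summing the inequality $-\log(1-x)\ge x+x^2/4$, valid on $(-1,1)$, gives $S\ge Q/4\ge0$. The statement about $\mu$ follows by change of variables. ∎

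### Proof of Theorem 5.1

We first prove three lemmas. The first controls the neighborhoods of point masses, where $\Phi$ is singular.

**Lemma A.1.** *If $q_i\ge3/4$, then $h_i\le20\chi^2$.*

*Proof.* Let $s=1-q_i$, and note that $\chi^2=\sum_jq_j(r_j-1)^2/r_j$.

If $\rho\ge2s$, every non-neighbor $j\ne i$ of $i$ has $r_j\le s/\rho\le1/2$. Hence $\chi^2\ge h_i/2$.

If $\rho<2s$, every neighbor $j$ of $i$ has $r_j\ge q_i/\rho\ge3/2$ and contributes at least $q_jr_j/9$. Hence $\chi^2\ge q_i(Aq)_i/(9\rho)$, and
$$1-p_i=\frac{(Aq)_i}{\rho r_i}\le\frac{9\chi^2}{q_i^2}\le16\chi^2 .$$
By Cauchy–Schwarz, $h_i\le s\le(1-p_i)+\chi\sqrt{1-p_i}\le20\chi^2$. ∎

**Lemma A.2.** *With $|x|_q^2=\sum_jq_jx_j^2$, we have $|h-\varepsilon(q)(\mathbf 1-q)|_q\le2\chi$.*

*Proof.* By (3), $|h-(1-\rho)(\mathbf 1-q)|_q^2=\rho^2\sum_jp_jr_j(r_j-1)^2\le\chi^2$. Also $0\le1-\rho-\varepsilon(q)\le\min\{1,\chi^2/D(q)\}$ and $|\mathbf 1-q|_q^2\le D(q)$. Apply the triangle inequality. ∎

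**Lemma A.3.** *If $\varepsilon(p)\le1/(100n)$, then*
$$\|q-p\|\le3\big(B(q)+\chi^2\big)\le C\sqrt{nD(q)}\,\Big(\sqrt{\varepsilon(p)}-\sqrt{\varepsilon(q)}\Big).$$

*Proof.* Write $B,D,\varepsilon$ for the values at $q$, and note that $\rho\ge0.99$. Using $p_j\le q_j+p_j|r_j-1|$ and (3),
$$\|q-p\|\le\sum_jq_j|r_j-1|+\chi^2\le\frac{(1-\rho)D+B}\rho+\chi^2=\frac{2B}\rho+2\chi^2 .$$
This gives the first inequality.

Let $H=|h|_q^2$ and $U=|\mathbf 1-q|_q^2\le D$. Then
$$\sum_jq_j^2h_j=\sum_kq_k\sum_j\bar A_{kj}q_j^2\le H\le B .$$
By Hölder's inequality,
$$B=\sum_j(q_j^2h_j)^{1/3}(q_jh_j^2)^{1/3}\le n^{1/3}H^{2/3}. \tag{4}$$

We claim that $\varepsilon\sqrt U\le0.9\sqrt H$. If $D\ge1/4$, then (4) gives $\varepsilon\sqrt U\le2B\le2(nB)^{1/4}\sqrt H\le0.9\sqrt H$.

If $D<1/4$, some $q_i=1-s$ exceeds $3/4$. Then $U\le q_is^2+s$ and $D\ge2q_is$, so $U/D\le0.8$. Moreover,
$$B=\sum_jq_j(1-q_j)h_j+\sum_jq_j^2h_j\le\sqrt{UH}+H .$$
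Therefore $\varepsilon\sqrt U\le(U/D)\sqrt H+H/\sqrt D\le(0.8+\sqrt\varepsilon)\sqrt H$, which proves the claim.

The claim and Lemma A.2 give $H\le400\chi^2$. By (4), $B^{3/2}\le400\sqrt n\,\chi^2$. Put $\delta=\sqrt{\varepsilon(p)}-\sqrt\varepsilon$. By (2),
$$\chi^2\le2D\delta\big(\sqrt{\varepsilon(p)}+\sqrt\varepsilon\big)\le D\delta .$$
If $\varepsilon(p)\le4\varepsilon$, these bounds give $B^{3/2}\le C\sqrt n\,D\sqrt\varepsilon\,\delta$, and so $B\le C\sqrt{nD}\,\delta$. Otherwise $\delta\ge\sqrt\varepsilon$, and $B\le\sqrt B\le\sqrt D\,\delta$. ∎

We now prove Theorem 5.1. By (2), $\Phi(p^{(t)})$ increases to some $\Phi^*$. If $\Phi^*=1$, Lemma A.3 shows that the orbit has finite length.

Suppose $\Phi^*<1$. Put $e_t=\Phi^*-\Phi(p^{(t)})$ and $\chi_t^2=\chi^2(p^{(t)}\,|\,p^{(t-1)})$, and let $C'$ denote constants depending on the orbit. By (2),
$$\chi_t^2\le\chi_t^2/D(p^{(t)})\le C'(e_{t-1}-e_t)\to0. \tag{5}$$
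If $q=p^{(t)}$ has an entry $q_i=1-s\ge3/4$, then $B(q)\le2h_i+s^2$. Lemma A.1 then gives $1-\Phi^*\le40\chi_t^2/D(q)+s$. So the orbit stays away from the point masses.

On the unit sphere, $f(x)=\Phi(x\odot x)$ is therefore analytic near the closure of $\{\sqrt{p^{(t)}}\}$. Its gradient at $\sqrt q$ has entries $4\sqrt{q_j}\,\big(\varepsilon(q)(1-q_j)-h_j\big)/D(q)$. By Lemma A.2, the gradient at time $t$ has norm at most $C'\chi_t$.

The inequality of Łojasiewicz (1963) states that, near any point $x^*$, an analytic function satisfies $|f-f(x^*)|^\vartheta\le C'|\nabla f|$ for some $\vartheta\in[1/2,1)$. Covering the compact set of limit points, we get $e_t^\vartheta\le C'\chi_t$ for large $t$. It follows that
$$\chi_t\le C'\big(e_{t-1}^{1-\vartheta}-e_t^{1-\vartheta}\big).$$
Indeed, if $e_{t-1}\le2e_t$, this follows from (5) and concavity of $x^{1-\vartheta}$. Otherwise it follows from $\chi_t\le C'e_{t-1}^{1/2}$. Since $\|p^{(t)}-p^{(t-1)}\|\le\chi_t$, the orbit converges.

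If $\varepsilon(p)\le1/(100n)$, the distance bound follows by summing Lemma A.3. Otherwise it is trivial for $C\ge20$. ∎

### Proof of Theorem 5.2

We first show that each round pays for its defect $1-\rho$ through volume growth, concentration, or an increase in $\Phi$.

**Lemma A.4.** *Let $\psi(p)=\max\{\log5,\,-\log(1-\max_jp_j)\}$ and $\gamma=\log(\Phi(q)/\Phi(p))$. Then*
$$1-\rho\le5Q(p)+\tfrac43\big(\psi(q)-\psi(p)\big)+C\big(1+\log(1/\rho)\big)\gamma .$$

*Proof.* Since $q_j\le p_j/\rho$ for all $j$, we have $\psi(q)-\psi(p)\ge\log\rho$. This proves the lemma when $\gamma\ge10^{-3}$.

Assume $\gamma<10^{-3}$. By (2), $\chi^2/D(q)\le2\gamma$, so $\|q-p\|\le\chi<1/20$.

If $\max_jp_j<4/5$, then $\psi(q)\ge\psi(p)$ and $D(p)\ge1/5$. Hence
$$5Q(p)\ge\frac{\Phi(p)}{\rho^2}-1\ge\log\frac{\Phi(p)}{\rho^2}\ge1-\rho-\gamma .$$

If $p_i\ge4/5$, then $q_i=1-s\ge3/4$, and (1) gives
$$\frac{1-p_i}{1-q_i}=\frac{1-h_i/s}{\rho r_i}.$$
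Here $\rho r_i\le1-\frac34(1-\rho)$, and Lemma A.1 gives $h_i/s\le40\chi^2/D(q)\le80\gamma$. Thus $\psi(q)-\psi(p)\ge\frac34(1-\rho)-160\gamma$. ∎

We now prove Theorem 5.2. In this proof, $C$ may depend on $\beta$.

Let $\ell=1+\log(1/N(p^{(0)}))$. By (2), the values of $\gamma$ along the orbit sum to at most $\ell$, and $1+\log(1/\rho)\le\ell$ in every round. Also $1-\rho(p^{(s)})\ge\varepsilon(p^{(t)})$ for $s<t$, and $\log5\le\psi\le\log(5/N)$. Summing Lemma A.4 gives
$$t\,\varepsilon(p^{(t)})\le5\sum_{s<t}Q(p^{(s)})+\frac43\log\frac1{N(p^{(t)})}+C\ell^2. \tag{6}$$
We bound the first two terms on an auxiliary graph and then transfer the bound to $\mathcal G$.

Put $g=nt$ and $\Omega=\{\min_jp^{(0)}_j\ge g^{-\beta}\}$, so that $\Pr(\Omega^c)\le1/t$. Let $\Theta=g^{C_1}$, where the large constant $C_1$ is chosen last. The constants $C$ do not depend on $C_1$.

**Step 1: volume on the cone.** Form $\hat{\mathcal G}$ by adding a node $0$ adjacent to all of $V$. Hats denote quantities on this graph. Start it from
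$$\hat p^{(0)}\propto\big(e^{-\Theta-\tau}p^{(0)}_n,\ p^{(0)}\big),$$
with $\tau$ independent and uniform on $[0,1]$. This point has density at most $n^{\beta n}$ in the $n$ logarithmic coordinates of $\hat{\mathcal G}$.

On $\Omega$, all entries of $\hat p^{(0)}$ are at least $e^{-2\Theta}$. By (3), the mass of node $0$ never decreases, and every other node has $\hat r_j\ge\hat q_0\ge e^{-2\Theta}$. So all entries of $\hat p^{(t)}$ are at least $e^{-4\Theta t}$. This confines $\hat p^{(t)}$ to a set of volume at most $(8\Theta t)^n$.

Since $\hat T^t$ is injective, its Jacobian $\hat J_t$ satisfies
$$\mathbb E[\mathbf 1_\Omega\hat J_t]\le n^{\beta n}(8\Theta t)^n .$$
Apply Markov's inequality and Theorem 4.2, using $\hat N(\hat p^{(0)})\ge g^{-C}$ on $\Omega$. With probability at least $1-2/t$, the event $\Omega$ holds and
$$\sum_{s<t}\hat S(\hat p^{(s)})+\log\frac1{\hat N(\hat p^{(t)})}\le Z:=n\log\Theta+Cn\log g. \tag{7}$$
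We work on this event.

**Step 2: the two orbits stay close.** Regard $p^{(s)}$ as a distribution on $\hat{\mathcal G}$ with no mass at node $0$. Equation (1) still holds. Let $\delta_s=\|p^{(s)}-\hat p^{(s)}\|$, so $\delta_0\le2e^{-\Theta}$.

On both orbits, $\rho$ and $\Phi$ are at least $g^{-C}$. By (1), the odds of any node grow by a factor of at most $1/\rho$ per round. So up to time $t$, both $1/N$ and $1/\rho$ are bounded on both orbits by some $\Lambda=g^{Ct}\ge2$.

Consider one round, with inputs $p$ and $\hat p$ at distance $\delta$. The proof of Theorem 4.1 shows that
$$\rho=\max_y\frac{(p\odot y)^\top\hat A(p\odot y)}{\sum_jp_j(1-p_j)y_j^2}.$$
The maximum is attained at $y=r$, where $0\le r_j\le\Lambda$ and the denominator is $N(q)/\rho\ge1/\Lambda$. Replacing $p$ by $\hat p$ with $y$ fixed changes the numerator by at most $2\Lambda^2\delta$ and the denominator by at most $\Lambda^2\delta$. The same holds with the two inputs exchanged. Therefore
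$$|\rho-\hat\rho|\le3\Lambda^3\delta,\qquad\|M-\hat M\|\le4\Lambda^5\delta,\qquad\|M\|,\|\hat M\|\le\Lambda. \tag{8}$$
Here $M=\mathrm{diag}(p)(I+\hat A/\rho)$, and matrices carry the $\ell_1$ operator norm.

Let $f(z)=\prod_{k=2}^{n+1}(z-\hat\nu_k)$, so that $f(1)=e^{-\hat S}$. We have $f(M)q=f(1)q$. By the Cayley–Hamilton theorem, $(\hat M-I)f(\hat M)=0$, so $f(\hat M)q=c\,\hat q$ for some scalar $c$. Hence
$$\|f(1)q-c\,\hat q\|\le\|f(M)-f(\hat M)\|\le n(2\Lambda)^{n-1}\cdot4\Lambda^5\delta .$$
Summing coordinates gives the same bound for $|f(1)-c|$. It follows that $\|q-\hat q\|\le\Lambda^{Cn}e^{\hat S}\delta$.

Iterating and using (7), for $s\le t$ we get
$$\delta_s\le2\Lambda^{Cnt}e^{Z-\Theta}\le e^{-\Theta/2}$$
once $C_1$ is large, because $\log\Lambda^{Cnt}\le Cg^3$.

**Step 3: conclusion.** For large $C_1$, the last bound and (8) give
$$|Q(p^{(s)})-\hat Q(\hat p^{(s)})|\le C\Lambda^6\delta_s\le1/t\quad(s<t),\qquad N(p^{(t)})\ge\hat N(\hat p^{(t)})/2 .$$
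Since $\hat Q\le4\hat S$, inequalities (6) and (7) yield $t\,\varepsilon(p^{(t)})\le C(Z+\ell^2)$ on our event.

The tail bound on $\min_jp_j^{(0)}$ gives $\mathbb E\,\ell^2\le C\log^2n$. The complementary event contributes at most $2/t$ to $\mathbb E\,\varepsilon(p^{(t)})$. This proves the first estimate. The second follows from Theorem 5.1 and Jensen's inequality. ∎

### Proof of Theorem 5.3

By Theorem 5.2 and monotonicity, $\Phi(p^{(t)})\to1$ for almost every $p$. For such $p$ we have $B(p^{(\infty)})=0$, so the support of the limit is a clique. We must exclude non-maximal cliques.

Fix a non-maximal clique $K$. Let $Y\neq\emptyset$ be the set of nodes outside $K$ that are adjacent to all of $K$. Put $L=K\cup Y$ and $F=V\setminus L$. Let $T_L$ be the POV map of the connected graph $\mathcal G[L]$, acting on the open face $\Delta_L^\circ$ of distributions with support $L$.

We first treat this face.

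**Lemma A.5.** *The set $\mathcal Z$ of points $z\in\Delta_L^\circ$ whose $T_L$-orbit satisfies $z^{(t)}(Y)\to0$ is null in $\Delta_L^\circ$.*

*Proof.* Take $z\in\mathcal Z$, and let $C'$ depend on its orbit. Nodes $j\in Y$ have $r_j\ge z^{(t+1)}(K)/\rho$. Their masses tend to zero, so $\rho\to1$ and $\varepsilon(z^{(t)})\to0$.

Fix $i\in K$. This node is adjacent to all others in $\mathcal G[L]$, so $z_i^{(t)}$ is nondecreasing. Also
$$z_i^{(0)}(1-z_i^{(t)})\le D(z^{(t)})\le2(1-z_i^{(t)}).$$
Hence $D(z^{(s)})\le C'D(z^{(t)})$ for $s\ge t$.

Let $\Sigma_t=\sum_{s>t}\big(B(z^{(s)})+\chi^2(z^{(s)}\,|\,z^{(s-1)})\big)$. For large $t$, summing Lemma A.3 gives
$$\Sigma_t\le C'\sqrt{D(z^{(t)})\,\varepsilon(z^{(t)})}=C'\sqrt{B(z^{(t)})}\le C'\sqrt{\Sigma_{t-1}-\Sigma_t}.$$
Thus $1/\Sigma_t-1/\Sigma_{t-1}$ is bounded below by a positive constant, and $z^{(t)}(Y)\le3\Sigma_t\le C'/t$. So every $j\in L$ has $r_j\ge1-C'/t$. Consequently, there is an integer $k$ with
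$$\min_{j\in L}z_j^{(t)}\ge(t+2)^{-k}\quad\text{for all }t\ge0 .$$

The point $z$ is not fixed, so there is a rational $b$ with $\Phi(z)\le b<\Phi(T_Lz)$. Let $\mathcal U$ be the Borel set of points satisfying the last two conditions for given $k$ and $b$. Monotonicity of $\Phi$ and injectivity of $T_L$ make the sets $T_L^s\,\mathcal U$ pairwise disjoint. Theorem 4.2 and $N\le1$ then give
$$t\,\mu(\mathcal U)\le\mathrm{vol}\Big(\bigcup_{s<t}T_L^s\,\mathcal U\Big)\le\big(2k\log(t+2)\big)^{|L|-1}$$
for all $t$. So $\mu(\mathcal U)=0$, and countably many such sets cover $\mathcal Z$. ∎

If $F=\emptyset$, this excludes $K$. Otherwise we transfer the lemma from the face to the simplex. The argument adapts the idea of absolute continuity of stable foliations (Brin & Stuck, 2002). We give it in full, since $\Phi$ is singular at the limit when $|K|=1$.

**Step 1: a Lipschitz form of the update.** Put $\lambda=1/\rho-1$. Then $r=\mathbf 1-\bar Aq+\lambda Aq$ and $p^\top r=1$. Consecutive points of a $T$-orbit or a $T_L$-orbit therefore satisfy
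$$q-p=\Gamma(p,q):=\lambda(p,q)\,p\odot Aq-p\odot\bar Aq,\qquad\lambda(p,q)=\frac{p^\top\bar Aq}{p^\top Aq}.$$

With $x=p\odot Aq$ and $y=p\odot\bar Aq$, we have $\Gamma=(\mathbf 1^\top y)\,x/(\mathbf 1^\top x)-y$. For two pairs of distributions $X=(p,q)$ and $X'=(p',q')$, this gives
$$\|\Gamma(X)-\Gamma(X')\|\le2\lambda(X)\|x-x'\|+2\|y-y'\| .$$
Now $\|x-x'\|\le\|X-X'\|$ and $y-y'=(p-p')\odot\bar Aq'+p\odot\bar A(q-q')$. Also $\bar A_{jk}=0$ for $j\in L$ and $k\in K$. Hence, whenever $\lambda(X)$, $p(K^c)$ and $q'(K^c)$ are all at most $\kappa$,
$$\|\Gamma(X)-\Gamma(X')\|\le4\kappa\|X-X'\|+2\|(X-X')_F\|. \tag{9}$$
The subscript $F$ restricts both vectors of a pair to $F$. The same computation gives $\|d\Gamma_X(\zeta)\|\le4\kappa\|\zeta\|+2\|\zeta_F\|$ for all $\zeta\in\mathbb R^{2n}$, provided $\lambda(X)$, $p(K^c)$ and $q(K^c)$ are at most $\kappa$.

**Step 2: a countable reduction.** Suppose $\Phi(p^{(t)})\to1$ and $p^{(\infty)}$ has support $K$. Choose a rational $a>0$ with $4a<\min_Kp^{(\infty)}$. By (1), $r_j\to1$ for $j\in L$, and $\lim r_j<1-4a$ for $j\in F$. Put
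$$\alpha=1-a,\qquad\kappa=\frac a{100},\qquad\sigma=\frac{1+10\kappa}{1-10\kappa},$$
so that $\sigma\alpha<1$. For every sufficiently large $t_0$ and all $t\ge t_0$,
$$\min_Kp^{(t)}\ge4a,\quad p^{(t)}(K^c)\le\frac\kappa4,\quad\lambda(p^{(t)},p^{(t+1)})\le\kappa,\quad p^{(t)}(F)\le\alpha^{3t},\quad\min_Lp^{(t)}\ge\alpha^{t/3}.$$

For given $a$ and $t_0$, let $\mathcal S$ be the Borel set of values $p^{(t_0)}$ of such orbits. Since $T$ is a diffeomorphism, it suffices to show that $\mathcal S$ is null whenever $t_0$ is large in terms of $a$ and $n$. Implied constants below depend only on $a$ and $n$.

**Step 3: shadowing by an orbit in the face.** Take an orbit as in Step 2 and a time $t_1>t_0$. Let $z^{(t_1)}$ be the normalized restriction of $p^{(t_1)}$ to $L$, and define $z^{(t)}=T_L^{-1}z^{(t+1)}$ for $t_0\le t<t_1$. As long as $z^{(t+1)}(K^c)\le\kappa$, inequality (9) gives
$$\|p^{(t)}-z^{(t)}\|\le\sigma\|p^{(t+1)}-z^{(t+1)}\|+5\alpha^{3t}.$$
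For large $t_0$, downward induction yields
$$\|p^{(t)}-z^{(t)}\|\le\frac{5\alpha^{3t}}{1-\sigma\alpha^3},\quad z^{(t)}(K^c)\le\frac\kappa2,\quad\min_Kz^{(t)}\ge3a,\quad\min_Lz^{(t)}\ge\frac{\alpha^{t/3}}2. \tag{10}$$

Let $t_1\to\infty$ along a subsequence on which $z^{(t_0)}$ converges. We obtain a $T_L$-orbit satisfying (10) for all $t\ge t_0$, and its value at time $t_0$ lies in $\mathcal Z$. Choosing one such orbit for each point of $\mathcal S$ defines a map $\Pi:\mathcal S\to\mathcal Z$.

**Step 4: $\Pi$ has a Lipschitz inverse on each slice.** Take two orbits $p,p'$ as in Step 2 whose $F$-coordinates agree at time $t_0$, with shadows $z,z'$. Put
$$u_t=p^{(t)}-p'^{(t)},\qquad v_t=z^{(t)}-z'^{(t)},\qquad d_t=\|u_t\|,\qquad f_t=\|(u_t)_F\| .$$
Let $\mathcal L_t$ be the average of $d\Gamma$ over the segment joining $(z^{(t)},z^{(t+1)})$ to $(z'^{(t)},z'^{(t+1)})$. Every pair $(p,q)$ on this segment has $\lambda(p,q)\le p(Y)/p(K)\le\kappa$. So $\mathcal L_t$ obeys the differential form of (9).

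Consider the convex hull of the four consecutive pairs coming from $p,p',z,z'$ at time $t$. There, the denominator of $\Gamma$ is at least $p(K)q(Y)\ge\alpha^{t/3}/4$. The second derivatives of $\Gamma$ are therefore $O(\alpha^{-t})$. With (10), this gives
$$v_{t+1}-v_t=\mathcal L_t(v_t,v_{t+1}),\qquad u_{t+1}-u_t=\mathcal L_t(u_t,u_{t+1})+\xi_t, \tag{11}$$
where $\|\xi_t\|=O(\alpha^{2t})(d_t+d_{t+1})$.

For $k\in F$, at points of the segment we have $d\Gamma_k=\big((1+\lambda)(Aq)_k-1\big)\,dp_k$, with
$$0\le(1+\lambda)(Aq)_k\le(1+\kappa)(1-3a)\le\alpha^2 .$$
Therefore
$$f_{t+1}\le\alpha^2f_t+\|\xi_t\|,\qquad d_{t+1}\le d_t+4\kappa(d_t+d_{t+1})+2(f_t+f_{t+1})+\|\xi_t\| .$$

Write $d=d_{t_0}$, and recall that $f_{t_0}=0$. For large $t_0$ we have $\|\xi_t\|\le\kappa^2(d_t+d_{t+1})$. Induction then gives $d_t\le\sigma^{t-t_0}d$ and $f_t\le\kappa\sigma^{t-t_0}d$. Hence $\|\xi_t\|=O(\alpha^t)\,d$, and the recursion for $f_t$ improves its bound to $f_t=O(\alpha^t)\,d$.

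Subtracting the two equations in (11) gives
$$\|u_t-v_t\|\le\sigma\|u_{t+1}-v_{t+1}\|+O(\alpha^t)\,d .$$
By (10), $\sigma^t\|u_t-v_t\|\to0$. Iterating, we obtain $\|u_{t_0}-v_{t_0}\|=O(\alpha^{t_0})\,d\le d/2$ for large $t_0$. That is,
$$\|p^{(t_0)}-p'^{(t_0)}\|\le2\,\|\Pi(p^{(t_0)})-\Pi(p'^{(t_0)})\| .$$

Each slice of $\mathcal S$ with fixed $F$-coordinates is thus a Lipschitz image of a subset of $\mathcal Z$. Both sets lie in affine spaces of dimension $|L|-1$, so the slice is null by Lemma A.5. By Fubini's theorem, $\mathcal S$ is null. This proves that the limiting clique is maximal for almost every input.

**Step 5: the remaining assertions.** Suppose $\Phi(p^{(t)})\to1$ and the limiting support $K$ is a maximal clique. Every $j\notin K$ has $\lim r_j=(Ap^{(\infty)})_j<1$. So $B(p^{(t)})\le2p^{(t)}(K^c)$ decays geometrically. Since $|K|\ge2$, we have $D(p^{(\infty)})>0$, and $\varepsilon(p^{(t)})$ decays geometrically too. Theorem 5.1 gives the same for $\|p^{(t)}-p^{(\infty)}\|$.

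Finally, let the support of $x$ be a clique with at least two nodes. Then $\varepsilon(p)\to0$ as $p\to x$, so $p^{(\infty)}\to x$ by Theorem 5.1. Such points $x$ are dense in the clique complex, which identifies the closed support of the law of $p^{(\infty)}$.

If the support of $x$ is a maximal clique $K$, then for all $p$ near $x$ the support of $p^{(\infty)}$ contains $K$. For almost every such $p$ it is a clique, and so it equals $K$. ∎

### Proof of Theorem 6.1

Let $b(p)$ be the largest ratio of the mass of a node to the mass of its side. Within a side, $(Aq)_j$ is constant, so $q_j$ is proportional to $p_j/(1-p_j)$. Hence $b(q)\le b(p)/(1-b(p))$, that is,
$$1/b(q)\ge1/b(p)-1 .$$

The normalized restriction of a uniformly random $p$ to each side is uniformly random. So $\Pr(b(p)>x)\le n(1-x)^{n/2-1}$, which tends to zero for $x=5\log n/n$. Outside this event, $b(p^{(t)})\le10\log n/n$ for all $t\le n/(10\log n)$.

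A clique has at most one node on each side, so its mass is at most $b$. If the sides have masses $y$ and $1-y$, then
$$\varepsilon\ge B\ge(1-b)\big(y^2+(1-y)^2\big)\ge\frac{1-b}2 .$$
Both assertions follow. ∎
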